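# The Price of Smoothness in Monte-Carlo Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Bayesian optimization writes posterior samples at a batch of $q$ points in $\mathbb R^d$ as $\mu(\mathbf x)+L(\mathbf x)\epsilon$, fixes the base samples $\epsilon$, and passes the sample average to a deterministic higher-order optimizer. We study how smooth this objective can be made by the choice of an exact covariance root $L$. We assume $q\ge3$, $d\ge2$, a smooth nondegenerate Gaussian process posterior (such as an RBF kernel with noisy data), and smooth permutation-invariant utilities.

With the Cholesky factor, the objective can be discontinuous where batch points collide. With the symmetric square root, it always has a Lipschitz gradient. Further smoothness requires more base variables per sample. A second derivative at every batch takes $\Theta(qd)$ of them. Taylor expansions of order $k\ge2$ at every batch take $\Theta_k(q\,d^{\lfloor k/2\rfloor})$ when $q\ge k+3$. Infinite differentiability takes $\Theta(q^d)$ for fixed $d$, and $2^{\Theta(q)}$ when $d=q$. The lower bounds already hold for a softmax version of parallel Expected Improvement, for every sample size and almost every draw of the base samples.

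## 1 Introduction

Parallel Bayesian optimization (BO) selects a batch of experiments by maximizing an acquisition function, which is usually an expectation with no convenient closed form. Balandat et al. [1] proposed to maximize it by sample average approximation (SAA), and built the BoTorch library on this idea. Gaussian base samples are drawn once and mapped to posterior samples through a root of the posterior covariance. The resulting objective is deterministic, so methods that use curvature can be applied to it.

Such methods rely on smoothness. The regularity stated in [1] is Lipschitz continuity, and later work has removed the kinks of the utility function by smoothing it [5]. The covariance root is a second source of irregularity, because the covariance matrix of a batch becomes singular when two points meet. There is much freedom in choosing this root: it can be rotated differently at each batch, and it can have more columns than rows. We determine how much smoothness this freedom provides.

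For smooth nondegenerate posteriors, smooth permutation-invariant utilities, $q\ge3$ and $d\ge2$, our contributions are:

- An example showing that the Lipschitz property in [1, Proposition 1] fails for the Cholesky factor, and a proof that the symmetric square root gives the SAA objective a Lipschitz *gradient*.
- A lower bound on the number of columns of any exact root whose objective has a prescribed order of smoothness. In particular, no $q\times q$ root gives a second derivative everywhere.
- Constructions that match this bound for Taylor expansions of each order $k\le q-3$, up to a factor $O(k)$.
- Bounds for infinite differentiability that match up to a constant for fixed $d$, and are exponential when $d=q$.

Section 2 reviews related work and Section 3 defines the setting. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Background and Related Work

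Reparameterized gradients for batch acquisition functions were developed by Wang et al. [2] and Wilson et al. [3]. The SAA analysis of [1], which Daulton et al. [4] extend to several objectives, uses the differentiability of the Cholesky map. That map is smooth at nonsingular matrices, but the domain $\mathbb X^q$ always contains batches with repeated points. To our knowledge, the trade-off between smoothness of the objective and the dimension of the base samples has not been studied.

Roots of degenerate matrix functions are a classical topic in analysis. The symmetric root of a $C^2$ positive semidefinite function is locally Lipschitz [6, 7]; see also [8]. A smooth nonnegative scalar function is locally a sum of squares of $C^{1,1}$ functions [9], but not always of $C^2$ functions [10]. Korobenko and Sawyer [11] give positive results and counterexamples for matrices. These counterexamples concern the existence of a regular factorization. In our setting a smooth root exists, and the question is how wide it must be. Moreover, we ask for smoothness only of a symmetric function of the samples, which is a weaker requirement than smoothness of the root.

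Gass and Stecconi [14] and Ancona and Letendre [15] use Kergin interpolation [12, 13] to handle Gaussian fields at colliding points. Our Lemma 1 is their device, and the infinitely differentiable root is a direct consequence of it. The directional dependence behind our Cholesky example is also noted in [15], in the context of jets. We further use Glaeser's theorem on symmetric functions [16] and the Procrustes description of the Bures–Wasserstein distance [17].

## 3 Monte-Carlo Acquisition Functions and Their Roots

Let $\mathbb X\subset\mathbb R^d$ be nonempty, bounded, open and convex. The posterior has mean $\mu$ and covariance $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ takes values in a Hilbert space $\mathcal H$. Except in the statements about Matérn kernels, we assume the following.

**Assumption A.** The maps $\mu$ and $\varphi$ are $C^\infty$ on $\mathbb R^d$, and $\lambda(\varphi)\ne0$ for every nonzero compactly supported distribution $\lambda$.

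In particular, the partial derivatives of $\varphi$ at distinct points are linearly independent. The assumption holds for an RBF prior with smooth mean, because the spectral density is positive and the Fourier transform of $\lambda$ is analytic. It is preserved by finitely many observations with nondegenerate Gaussian noise, which change $\varphi$ by a bounded invertible operator.

For a batch $\mathbf x=(x_1,\dots,x_q)$, write $\mu(\mathbf x)=(\mu(x_i))_i$ and $\Sigma(\mathbf x)=(K(x_i,x_j))_{ij}$. A **root of width $s$** is any map $L:\mathbb X^q\to\mathbb R^{q\times s}$ with $LL^\top=\Sigma$. We assume no regularity of $L$. Necessarily $s\ge q$. Given base samples $E=(\epsilon^1,\dots,\epsilon^N)\in\mathbb R^{Ns}$ and a utility $a$, the SAA objective is

$$\hat\alpha_N(\mathbf x)=\frac1N\sum_{n=1}^N a\bigl(\mu(\mathbf x)+L(\mathbf x)\epsilon^n\bigr).$$

With standard normal base samples, every root gives an unbiased estimate of the same acquisition function.

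A utility is **admissible** if it is $C^\infty$ on $\mathbb R^q$ and invariant under permutations of its arguments. Our lower bounds use only the **soft qEI** utility

$$a_*(\xi)=\log\Bigl(1+\sum_{i=1}^q e^{\xi_i}\Bigr).$$

This is the softmax version of the parallel Expected Improvement (qEI) utility $\max(0,\xi_1,\dots,\xi_q)$. An incumbent value and a temperature can be absorbed into $\mu$ and $K$.

A function $F$ has a **$k$-expansion** at $\mathbf x^0$ if
$$F(\mathbf x)=P(\mathbf x)+o(|\mathbf x-\mathbf x^0|^k)$$
for a polynomial $P$ with $P(\mathbf x^0)=F(\mathbf x^0)$. Every $k$ times differentiable function has one. The property is preserved by sums, products and composition with smooth functions.

A root has **order $k$** if $\hat\alpha_N$ has a $k$-expansion at every batch, for all admissible $a$, all $N$ and all $E$. Let $s_k$ be the least width of a root of order $k$, and $s_\infty$ the least width of a root that has every order. Finally, put $D_r=\binom{d+r}{r}$.

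## 4 Smoothness of the Sample Average Approximation

### 4.1 Roots of Width $q$

**Theorem 1.** *Suppose Assumption A holds.*

1. *Let $q\ge3$, and let $L$ be the Cholesky factor on batches of distinct points. For soft qEI, every $N$ and almost every $E$, the objective has no continuous extension to $\mathbb X^q$. For ordinary qEI, the same holds on a nonempty open set of $E$.*
2. *Let $L=\Sigma^{1/2}$. For every admissible utility, every $N$ and every $E$, the objective is differentiable on $\mathbb X^q$ and its gradient is Lipschitz.*

Part 1 shows that the sample-wise Lipschitz bound of [1, Proposition 1] fails for the root used in its proof. The symmetric root restores the bound (Lemma 3).

Part 2 gains a derivative over the regularity of the root itself, which is only Lipschitz. The second derivative of $\Sigma^{1/2}$ is large only along directions of small posterior variance. The gradient of a symmetric utility is correspondingly small in those directions.

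### 4.2 The Lower Bound

Our main result shows that any further smoothness requires additional base variables.

**Theorem 2.** *Suppose Assumption A holds, $d\ge2$ and $r\ge1$. Let $L$ be any root of width $s$, and let $N\ge1$. Suppose that, for a set of $E$ that is not Lebesgue-null, the soft qEI objective has a $2r$-expansion at every batch. Then*

$$s\ \ge\ q+(d-1)\Bigl\lfloor\frac{q-1}2\Bigr\rfloor\qquad\text{and}\qquad s\ \ge\ \Bigl\lfloor\frac{q-2}{2r+1}\Bigr\rfloor\binom{d+r}{r}.\tag{1}$$

For $q\ge3$ the first bound exceeds $q$. Thus no choice of square root improves Theorem 1(2) to twice differentiability.

The proof first recovers from the objective the moments of the unordered rows of $L$. Isolated batch points, which we call anchors, then serve to label the rows within clusters of colliding points. Finite differences of these rows converge to vectors with the same inner products as the directional derivatives of $\varphi$. Smoothness forces each limit to depend only on its own direction. All derivatives up to order $r$, at all clusters, must therefore fit into $\mathbb R^s$ at once.

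The obstruction cannot be avoided, with uniform bounds, by excluding repeated points or by adding a vanishing jitter. Let $\mathbb X^q_{\ne}$ be the set of batches of distinct points.

**Corollary 1.** *Suppose Assumption A holds, $d\ge2$, $r\ge 1$, and $s$ violates (1). Let $L^{(j)}:\mathbb X^q_{\ne}\to\mathbb R^{q\times s}$ satisfy $L^{(j)}L^{(j)\top}\to\Sigma$ pointwise. For every $N$ and almost every $E$, the corresponding soft qEI objectives do not form a bounded sequence in $C^{2r+1}(\mathbb X^q_{\ne})$.*

### 4.3 Matching Constructions

**Theorem 3.** *Under Assumption A, the following roots exist.*

1. *A root of width $q(d+1)$ for which $\hat\alpha_N$ is twice differentiable at every batch, for all admissible utilities, all $N$ and all $E$.*
2. *For each $r\ge1$, a root of width $q(D_r+d)$ and order $2r+1$.*
3. *A $C^\infty$ root of width $D_{q-1}$.*

The first root is explicit. Form the joint posterior covariance of the values $f(x_i)$ and the weighted gradients $w_i\nabla f(x_i)$, where $w_i=\prod_{j<i}|x_i-x_j|^2$. Take its symmetric square root, and keep the $q$ rows that correspond to values.

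If $m=\lfloor(q-2)/(2r+1)\rfloor\ge1$, then $q\le m(4r+3)$. Also $d\le D_r$. Theorems 2 and 3 therefore give the following.

**Corollary 2.** *Suppose Assumption A holds and $d\ge2$. For $r\ge1$ and $q\ge2r+3$,*

$$\frac{q}{4r+3}\binom{d+r}{r}\ \le\ s_{2r}\ \le\ s_{2r+1}\ \le\ 2q\binom{d+r}{r}.$$

*For $q\ge3$,*

$$\binom{d+\lfloor (q-3)/2\rfloor}{d}\ \le\ s_\infty\ \le\ \binom{d+q-1}{d}.$$

Hence $s_\infty=\Theta(q^d)$ for fixed $d$, and $3^{\lfloor(q-3)/2\rfloor}\le s_\infty\le4^q$ when $d=q$.

As an example, take $q=d=20$. Twenty base variables per sample give a Lipschitz gradient. A second derivative takes between 191 and 420. An infinitely differentiable objective takes at least $\binom{28}{8}=3{,}108{,}105$.

**Matérn kernels.** Consider a Matérn-$\nu$ prior with smooth mean, conditioned on finitely many noisy observations. Appendix E shows that Theorem 1 holds if $\nu>2$, and Theorem 2 holds if $\nu>2r$. The threshold for roots of width $q$ therefore also applies to the Matérn-5/2 kernel.

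## 5 Discussion and Outlook

Smoothing the utility does not by itself make a batch SAA objective smooth. Replacing the Cholesky factor by the symmetric root supplies the Lipschitz gradient assumed in standard first-order guarantees, with no extra base variables. The globally Lipschitz Hessian assumed in standard second-order guarantees is unavailable at that width.

These results concern regularity over the whole domain. They do not affect local convergence to a maximizer with distinct points, and they are not lower bounds on iteration counts. They also do not apply to samples that include observation noise, such as the outer fantasies of the Knowledge Gradient, whose covariance is nonsingular.

Three questions remain open. Our finite-order constructions give pointwise derivatives or expansions, and we do not know whether the same widths give $C^k$ objectives for $k\ge2$. The base of the exponential in $s_\infty$ is undetermined. Finally, we have treated only reparameterizations that are affine in $\epsilon$.

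### Broader Impact

This work is theoretical. It may inform how BO libraries factor posterior covariances, and it is not tied to a particular application.

---

# Appendix

Matrix norms are operator norms unless marked $\mathrm F$ (Frobenius). The $i$th row of $L$ is $L_i$. A prime on a function of $\mathbf x$ denotes differentiation along a fixed unit direction. Near a given batch $\mathbf x^0$ we write $\delta=|\mathbf x-\mathbf x^0|$. For the positive results it suffices to treat $N=1$.

## A Preliminaries

For smooth $g$, let $g[x_1,\dots,x_{j+1}]$ be the symmetric $j$-linear form obtained by integrating $D^jg(\sum_i\lambda_ix_i)$ over the standard simplex, normalized to have volume $1/j!$. We use the following form of Kergin's theorem ([12, 13]; see [15, Section 3]). The polynomial

$$y\mapsto\sum_{j=0}^{q-1}g[x_1,\dots,x_{j+1}](y-x_1,\dots,y-x_j)$$

agrees with $g$ at $x_1,\dots,x_q$, and equals $g$ if $g$ is a polynomial of degree less than $q$. Let $T_{\mathbf x}g\in\mathbb R^{D_{q-1}}$ list the coordinates of these $q$ forms.

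**Lemma 1.** *There is a $C^\infty$ root of width $D_{q-1}$. Moreover, uniformly in $\mathbf x\in\mathbb X^q$ and $c\in\mathbb R^q$,*

$$\Bigl|\sum_ic_i\,g(x_i)\Bigr|\le C\|g\|_{C^{q-1}(\mathbb X)}\,(c^\top\Sigma(\mathbf x)c)^{1/2}.$$

**Proof.** Kergin's theorem gives $(g(x_i))_i=V(\mathbf x)T_{\mathbf x}g$ for a polynomial matrix $V$. It also shows that $T_{\mathbf x}$ is injective on a space of dimension $D_{q-1}$. The coordinates of $T_{\mathbf x}$ are therefore linearly independent compactly supported distributions.

By Assumption A, the Gram matrix $\Gamma(\mathbf x)$ of $T_{\mathbf x}\varphi$ is positive definite. It is smooth on $(\mathbb R^d)^q$, hence uniformly positive definite on $\mathbb X^q$. Since $\Sigma=V\Gamma V^\top$, the matrix $V\Gamma^{1/2}$ is a smooth root. Finally,
$$|c^\top VT_{\mathbf x}g|\le|\Gamma^{1/2}V^\top c|\,|\Gamma^{-1/2}T_{\mathbf x}g|,$$
which gives the inequality. ∎

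**Lemma 2.** *Fix an admissible $a$ and $\epsilon\in\mathbb R^s$. There is a constant $C$ such that, for every $\mathbf x\in\mathbb X^q$ and every matrix $L\in\mathbb R^{q\times s}$ with $LL^\top=\Sigma(\mathbf x)$,*

$$\nabla a(\mu(\mathbf x)+L\epsilon)=Lb\quad\text{for some }|b|\le C.$$

**Proof.** The rows of $L$ and the vectors $\varphi(x_i)$ have the same Gram matrix. Hence $(L\epsilon)_i=\langle\varphi(x_i),w\rangle$ for some $w\in\mathcal H$ with $\|w\|\le|\epsilon|$. So $\xi=\mu(\mathbf x)+L\epsilon$ has entries $g(x_i)$, where $g=\mu+\langle\varphi,w\rangle$ has uniformly bounded $C^{q-1}$ norm.

By Glaeser's theorem [16], a smooth symmetric function on $\mathbb R^q$ is a smooth function of the power sums $\sum_i\xi_i^j$, $1\le j\le q$. Thus $\partial_ia(\xi)=p(\xi_i)$ for a polynomial $p$ of degree less than $q$. Its coefficients depend on $\xi$ but not on $i$, and they are uniformly bounded.

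Lemma 1 applied to $p\circ g$ gives $|c^\top\nabla a(\xi)|\le C|L^\top c|$ for all $c$. This is equivalent to the claim. ∎

The next estimate is classical [6, 7, 8]. We include its short proof.

**Lemma 3.** *Let $F(\mathbf x):\mathbb R^n\to\mathcal H$ be linear maps depending $C^1$ on $\mathbf x$, and let $S_\tau=(F^\top F+\tau^2I)^{1/2}$. For $\tau>0$ we have $\|S_\tau'\|_{\mathrm F}\le n\|F'\|$. Hence $S_0$ is Lipschitz on any convex set, with constant $n\sup\|F'\|$.*

**Proof.** Use an eigenbasis $e_i$ of $S_\tau$ with eigenvalues $\sigma_i$, so that $\|Fe_i\|\le\sigma_i$. Differentiating $S_\tau^2$ gives
$$(\sigma_i+\sigma_j)(S_\tau')_{ij}=\langle F'e_i,Fe_j\rangle+\langle Fe_i,F'e_j\rangle .$$
Therefore $|(S'_\tau)_{ij}|\le\|F'\|$. For the last claim, let $\tau\to0$. ∎

## B Proof of Theorem 1

**Part 1.** Fix $z\in\mathbb X$ and $u\ne0$. Let $\psi$ be the normalized component of $\partial_u\varphi(z)$ orthogonal to $\varphi(z)$. The function $t\mapsto\langle\psi,\varphi(z+tu)\rangle$ vanishes at $0$ and has positive derivative there. So we can choose distinct $x_3,\dots,x_q$ with $\langle\psi,\varphi(x_i)\rangle>0$. Put $x_1=z$ and $x_2=z+hu$.

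The Cholesky factor lists the coordinates of the $\varphi(x_i)$ in their Gram–Schmidt basis. As $h\to0^\pm$, the second basis vector tends to $\pm\psi$, and the limits of the others do not depend on the sign. The factor thus has two limits $L^\pm$. The second column of $L^+$ is nonnegative and nonzero, and that of $L^-$ is its negative.

Take every $\epsilon^n=te_2$ and let $t\to\infty$. For either utility, the right-hand limit of the objective tends to infinity, while the left-hand limit stays bounded. The two limits therefore differ on a nonempty open set of $E$. For soft qEI their difference is real analytic in $E$, so it is nonzero almost everywhere.

**Part 2.** Let $S_\tau=(\Sigma+\tau^2I)^{1/2}$ for $0<\tau\le1$, and put $\xi=\mu+S_\tau\epsilon$. All bounds below are uniform in $\mathbf x$ and $\tau$.

By Lemma 3, $S_\tau'$ is bounded. Hence so is
$$S_\tau S_\tau''+S_\tau''S_\tau=\Sigma''-2(S_\tau')^2 .$$
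In an eigenbasis of $S_\tau$, the $(i,j)$ entry of $S_\tau S_\tau''$ is $\sigma_i/(\sigma_i+\sigma_j)$ times the corresponding entry of this matrix. So $S_\tau S_\tau''$ is bounded.

Since $\|S_\tau-S_0\|\le\tau$, Lemma 2 gives $\nabla a(\xi)=S_0b+O(\tau)$ with $b$ bounded. Also $\|S_\tau^{-1}S_0\|\le1$ and $\|S_\tau^{-1}\|\le1/\tau$. Thus $\nabla a(\xi)=S_\tau b_\tau$ with $b_\tau$ bounded. It follows that

$$(a\circ\xi)''=\xi'^\top\nabla^2a\,\xi'+\nabla a^\top\mu''+b_\tau^\top S_\tau S_\tau''\epsilon$$

is bounded. The regularized objectives therefore have uniformly bounded and uniformly Lipschitz gradients. They converge uniformly to $\hat\alpha_1$ as $\tau\to0$, and the Arzelà–Ascoli theorem completes the proof. ∎

## C Proof of the Lower Bound

### C.1 From the objective to moments

For a polynomial $p$ on $\mathbb R^s$, define

$$W_p(\mathbf x)=\sum_{i=1}^qe^{\mu(x_i)}p(L_i(\mathbf x)).$$

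**Lemma 4.** *Suppose the soft qEI objective has a $k$-expansion at $\mathbf x^0$ for all $E$ in a non-null set $\Omega$. Then every $W_p$ has a $k$-expansion at $\mathbf x^0$.*

**Proof.** We use two elementary facts.

*(a) Exponential sums.* Let each $G_j(E)$ be a linear combination of at most $M$ exponentials $e^{\theta\cdot E}$, with $\theta$ in a fixed ball. If $G_j\to0$ pointwise on $\Omega$, then $\partial^\beta G_j(0)\to0$ for every $\beta$.

Indeed, in each coordinate, $G_j$ satisfies a monic differential equation of order $M$ with bounded constant coefficients. So $|\partial^\beta G_j(0)|\le C^{|\beta|}\gamma_j$, where $\gamma_j$ is the maximum of $|\partial^\beta G_j(0)|$ over those $\beta$ with all entries below $M$. If $\gamma_j\not\to0$, a subsequence of $G_j/\gamma_j$ converges locally uniformly to a nonzero entire function that vanishes on $\Omega$. This is impossible because $\Omega$ is not null.

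*(b) A criterion for expansions.* Translate $\mathbf x^0$ to $0$. Fix a set of nodes unisolvent for polynomials of degree at most $k$, and let $I_hF$ interpolate $F$ at these nodes scaled by $h$. Then $F$ has a $k$-expansion at $0$ if and only if

$$\frac{F(\mathbf x)-I_hF(\mathbf x)}{(|\mathbf x|+h)^k}\to0\qquad\text{as }(\mathbf x,h)\to(0,0^+).\tag{2}$$

Necessity follows by subtracting the Taylor polynomial. For sufficiency, (2) shows that $I_hF-I_{\tilde h}F$ is $o(h^k)$ at the nodes of scale $h$, uniformly in $\tilde h\le h$. So $I_hF$ converges to a polynomial as $h\to0$. Letting $h\to0$ in (2) gives the expansion.

Now consider

$$F(\mathbf x,E)=e^{N\hat\alpha_N(\mathbf x)}=\prod_{n=1}^N\Bigl(1+\sum_ie^{\mu(x_i)+L_i(\mathbf x)\cdot\epsilon^n}\Bigr).$$

The rows of $L$ are bounded, since $|L_i|^2=K(x_i,x_i)$. Along any sequence $(\mathbf x,h)\to(0,0^+)$, the quotients (2) therefore satisfy the hypotheses of (a) as functions of $E$. By (b), every $\partial_E^\beta F(\mathbf x,0)$ has a $k$-expansion.

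For $\beta=0$ this function is $(1+W_1)^N$, so $W_1$ has an expansion. Differentiating in $\epsilon^1$ gives $(1+W_1)^{N-1}W_p$ for each nonconstant monomial $p$, and the claim follows. ∎

### C.2 The singular batch

We prove both inequalities in (1) together, using $A\in\{1,2\}$ anchors. For the first, take $A=1$ and $r=1$; a $2r$-expansion is in particular a $2$-expansion. For the second, take $A=2$. Put

$$m=\Bigl\lfloor\frac{q-A}{Ar+1}\Bigr\rfloor,\qquad J=q-mAr.$$

If $m=0$, the inequality follows from $s\ge q$. Assume $m\ge1$, and note that $J\ge A+m$.

We choose distinct sites $y_1,\dots,y_J\in\mathbb X$ and set $\kappa(x)=(K(x,y_1),\dots,K(x,y_A))$. The sites will have three properties:

1. The numbers $\kappa_1(y_1),\dots,\kappa_1(y_J)$ are distinct.
2. $D\kappa(y_j)$ has rank $A$ for $j>A$.
3. $\mu$ varies by less than $\log2$ over the sites. If $J\ge3$, then $\varphi(y_1)$ is strictly farther from its nearest neighbor among the $\varphi(y_j)$ than any other $\varphi(y_j)$ is.

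To find them, fix $z\in\mathbb X$. For $u\ne0$, the function $y\mapsto\langle\partial_u\varphi(z),\varphi(y)\rangle$ has nonzero derivative at $z$. So the gradients at $z$ of $K(\cdot,y)$ span $\mathbb R^d$ as $y$ ranges over any punctured neighborhood of $z$.

Choose $y_1\ne z$ near $z$ with nonzero gradient. If $A=2$, choose $y_2$ much nearer to $z$ with an independent gradient, which is possible because $d\ge2$. Choose the remaining sites sufficiently near $z$. Each choice after the first ranges over an open set on which $\nabla\kappa_1\neq0$, so property 1 can also be met.

Call $y_1,\dots,y_A$ the anchors, and name $m$ of the other sites $z_1,\dots,z_m$. Let $\mathbf x^0$ contain each $z_c$ with multiplicity $Ar+1$ and every other site once. By Lemma 4, all $W_p$ have $2r$-expansions at $\mathbf x^0$. Let $t_j\in\mathbb R^s$ be the row of $L(\mathbf x^0)$ that belongs to site $y_j$. These $J$ vectors are distinct.

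**Lemma 5.** *The root $L$ is continuous at $\mathbf x^0$. With the anchors held fixed, the function*

$$B_g(\mathbf x)=\sum_ie^{\mu(x_i)}g(\kappa(x_i))\,L_i(\mathbf x)$$

*has a $2r$-expansion at $\mathbf x^0$ for every polynomial $g$ on $\mathbb R^A$.*

**Proof.** Let $\bar L$ be any limit point of $L(\mathbf x)$ as $\mathbf x\to\mathbf x^0$. Then $\bar L\bar L^\top=\Sigma(\mathbf x^0)$. By continuity of the $W_p$, the measure that puts mass $e^{\mu(x_i^0)}$ at each row is the same for $\bar L$ and for $L(\mathbf x^0)$. So the two matrices differ by a permutation of the sites that preserves $K$ and the total mass at each site.

By property 3, this permutation fixes $y_1$: use distances if $J\ge3$ and masses if $J=2$. By property 1 it is then the identity. This proves continuity.

For $p(t)=\prod_j|t-t_j|^2$ we have $W_p=O(\delta)$. Hence $\|L(\mathbf x)-L(\mathbf x^0)\|=O(\delta^{1/2})$.

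Fix an anchor $y_j$. Choose a polynomial $p$ such that $p-1$ vanishes to order $4r+2$ at $t_j$, and $p$ vanishes to that order at the other $t_l$. Then $\sum_ie^{\mu(x_i)}p(L_i)L_i$ differs from $e^{\mu(y_j)}$ times the anchor's row by $O(\delta^{2r+1})$. So each anchor row has a $2r$-expansion.

The coordinates of $\kappa(x_i)$ are the inner products of $L_i$ with the anchor rows. Each coordinate of $B_g$ is therefore a polynomial in the anchor rows and finitely many $W_p$. ∎

### C.3 Recovering the rows along rays

Let $\omega=(u_{c,\gamma})$ be a family of vectors in $\mathbb R^d$, indexed by $c\le m$ and $\gamma\le A$. Define $\mathbf x(h,\omega)$ by replacing the copies of $z_c$ in $\mathbf x^0$ with the cluster

$$z_c,\qquad z_c+jh\,u_{c,\gamma}\quad(1\le j\le r,\ 1\le\gamma\le A).$$

Let $M_c$ be the $A\times A$ matrix with columns $D\kappa(z_c)u_{c,\gamma}$, and put $\Delta(\omega)=\prod_c\det M_c$. This polynomial is nonzero by property 2. It is affine in each scalar coordinate of $\omega$.

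Let $\mathcal R$ be the ring of polynomials in $\omega$ divided by powers of $\Delta$. Call a function of $(h,\omega)$ **$n$-regular** if there are coefficients $c_l$ with entries in $\mathcal R$ such that, for each fixed $\omega$ with $\Delta(\omega)\ne0$, the function equals
$$\sum_{l\le n}c_l(\omega)h^l+o(h^n)\qquad\text{as }h\downarrow0 .$$
By Lemma 5, each $B_g(\mathbf x(h,\omega))$ is $2r$-regular.

**Lemma 6.** *For each index $i$ in a cluster, $L_i(\mathbf x(h,\omega))$ is $r$-regular.*

**Proof.** Let $\mathcal C$ be the index set of cluster $c$. Define

$$\theta_i=\frac{M_c^{-1}(\kappa(x_i)-\kappa(z_c))}{h},\qquad b_i=e^{\mu(x_i)}\prod_{l\notin\mathcal C}\bigl(\kappa_1(x_i)-\kappa_1(x_l)\bigr).$$

For $i\notin\mathcal C$ we have $b_i=0$. For $i\in\mathcal C$, both $\theta_i$ and $b_i$ are $r$-regular. The limits of the $\theta_i$ are the points $0$ and $je_\gamma$. By property 1, $b_i$ tends to a nonzero constant independent of $\omega$.

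Let $g$ range over the $Ar+1$ monomials on $\mathbb R^A$ consisting of $1$ and the powers $1,\dots,r$ of each coordinate. Put

$$H_g=\sum_{i\in\mathcal C}b_i\,g(\theta_i)\,L_i.$$

The sum may be extended to all $i$. Expanding it in powers of $\kappa(x_i)$ shows that $h^{\deg g}H_g$ is a linear combination of the functions in Lemma 5, with $2r$-regular coefficients. So $h^{\deg g}H_g$ is $2r$-regular. Since $H_g$ stays bounded as $h\downarrow0$ and $\deg g\le r$, it follows that $H_g$ is $r$-regular.

The square matrix $(b_ig(\theta_i))_{g,\,i\in\mathcal C}$ is $r$-regular. Its limit is independent of $\omega$, and is invertible by univariate interpolation on each axis. Its inverse is therefore $r$-regular, and solving for the $L_i$ proves the lemma. ∎

### C.4 Proof of Theorem 2

Write $L_{c,\gamma,j}$ for the row at the point $z_c+jhu_{c,\gamma}$. For $0\le l\le r$, consider

$$h^{-l}\sum_{j=0}^l(-1)^{l-j}\binom lj L_{c,\gamma,j}.$$

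These vectors have the same inner products as the corresponding finite differences of $\varphi$, which converge to $\partial^l_{u_{c,\gamma}}\varphi(z_c)$. In particular they are bounded. By Lemma 6 they converge to limits $P_{c,\gamma,l}(\omega)\in\mathcal R^s$, and

$$\langle P_{c,\gamma,l},P_{\tilde c,\tilde\gamma,\tilde l}\rangle=\bigl\langle\partial^l_{u_{c,\gamma}}\varphi(z_c),\ \partial^{\tilde l}_{u_{\tilde c,\tilde\gamma}}\varphi(z_{\tilde c})\bigr\rangle.\tag{3}$$

Consequently $|P_{c,\gamma,l}|\le C|u_{c,\gamma}|^l$ wherever $\Delta\ne0$.

We claim that $P_{c,\gamma,l}$ depends only on $u_{c,\gamma}$. Start at a point with $\Delta\ne0$, and vary one scalar coordinate of $\omega$ that does not belong to $u_{c,\gamma}$. Along this line, $P_{c,\gamma,l}$ is a polynomial divided by a power of a nonzero real affine function. It is bounded, so it has no pole and is constant. The corresponding partial derivatives of the rational function $P_{c,\gamma,l}$ therefore vanish, which proves the claim.

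*The case $A=2$.* As $u$ ranges over any dense subset of $\mathbb R^d$, the vectors $\partial_u^l\varphi(z_c)$ with $c\le m$ and $l\le r$ span a space of dimension $mD_r$. Choose $mD_r$ triples $(c,l,u)$ that give a basis, with each $u$ in the domains of all the rational functions $P$.

The variables $u_{c,1}$ and $u_{\tilde c,2}$ are independent, even when $c=\tilde c$. So (3), as an identity of rational functions, shows that the matrix
$$\bigl(\langle P_{c,1,l}(u),\,P_{\tilde c,2,\tilde l}(\tilde u)\rangle\bigr),$$
indexed by pairs of chosen triples, is the Gram matrix of this basis. It has rank $mD_r$ and factors through $\mathbb R^s$. Hence $s\ge mD_r$.

*The case $A=r=1$.* Here $P_{c,1,1}(u)$ is a polynomial divided by a power of a nonzero linear form, and it is bounded by $C|u|$. Boundedness near the zero set of the form makes it a polynomial, and the growth bound makes it linear.

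By continuity of $L$, we also have $\langle P_{c,1,1}(u),t_j\rangle=\langle\partial_u\varphi(z_c),\varphi(y_j)\rangle$. Combining this with (3) and polarization, the $J+md$ vectors $t_j$ and $P_{c,1,1}(e_i)$ have the same Gram matrix as the independent vectors $\varphi(y_j)$ and $\partial_i\varphi(z_c)$. Hence $s\ge J+md=q+m(d-1)$. ∎

### C.5 Proof of Corollary 1

At each batch the matrices $L^{(j)}$ are bounded. By Tychonoff's theorem, a subnet converges pointwise on $\mathbb X^q_{\ne}$ to some $L$. At each remaining batch, define $L$ as a limit along some sequence from $\mathbb X^q_{\ne}$. This gives a root of width $s$ that does not depend on $E$.

Suppose the objectives are bounded in $C^{2r+1}(\mathbb X^q_{\ne})$ for some $E$. The batches with repeated points lie in finitely many subspaces of codimension $d\ge2$. So any two points of $\mathbb X^q_{\ne}$ are joined within that set by paths of length arbitrarily close to their distance. The objectives therefore extend to $\mathbb X^q$ with uniformly Lipschitz derivatives up to order $2r$.

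By Arzelà–Ascoli, their limit along the subnet is $C^{2r}$. By construction, this limit is the objective of $L$ at every batch. Theorem 2 shows that such $E$ form a null set. ∎

## D Proof of Theorem 3

Part 3 is contained in Lemma 1.

### D.1 Part 1

Let $F(\mathbf x):\mathbb R^{q(d+1)}\to\mathcal H$ have columns $\varphi(x_i)$, followed by the columns $w_i\partial_l\varphi(x_i)$. Put $S=(F^\top F)^{1/2}$. Its first $q$ rows form a root.

Fix $\mathbf x^0$. At the first occurrence of a point we have $w_i\ne0$. At later occurrences we have $w_i=w_i'=0$. So the range of $F(\mathbf x^0)$ is spanned by the values and first derivatives of $\varphi$ at the distinct points. A kernel vector has zero gradient coefficients at first occurrences, and its value coefficients sum to zero over the copies of each point. It follows that $F'(\mathbf x^0)$ maps the kernel of $F(\mathbf x^0)$ into its range.

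Near $\mathbf x^0$, let $\Pi$ be the smooth spectral projection of $F^\top F$ onto its eigenvalues near zero. Put $R=F\Pi$ and $U=(R^\top R)^{1/2}$. Then
$$S=S(I-\Pi)+U,$$
and the first term is smooth.

At $\mathbf x^0$ we have $R=0$, and $R'=F'\Pi+F\Pi'$ takes values in the range of $F$. Differentiating $(I-\Pi)F^\top R=0$ gives $F^\top R'=0$ there. Hence $R'(\mathbf x^0)=0$.

It follows that $U=O(\delta^2)$, so $S$ is differentiable at $\mathbf x^0$. Since $\mathbf x^0$ was arbitrary, $S$ is differentiable everywhere. Lemma 3 then gives $U'=O(\delta)$.

Let $v=(\nabla a,0)\in\mathbb R^{q(d+1)}$, with $\nabla a$ evaluated at the sample. Every term of $\hat\alpha_1'$ other than $v^\top U'\epsilon$ is differentiable at $\mathbf x^0$. By symmetry of $a$, the vector $\nabla a$ has equal entries at repeated points of $\mathbf x^0$, so $\Pi v=O(\delta)$. Since $U=\Pi U$,
$$v^\top U'=v^\top\Pi'U+(\Pi v)^\top U'=O(\delta^2).$$
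This term is therefore differentiable at $\mathbf x^0$ as well. ∎

### D.2 Correcting an approximate root

Correcting a covariance error $\eta$ may move a root by about $\sqrt\eta$. The next lemma shows that the nearest correction moves a symmetric objective by only $O(\eta)$.

**Lemma 7.** *Let $Y$ range over a bounded subset of $\mathbb R^{q\times s}$, where $s\ge q$, and put $\eta=\|YY^\top-\Sigma(\mathbf x)\|$. Let $\Lambda$ minimize $\|\Lambda-Y\|_{\mathrm F}$ subject to $\Lambda\Lambda^\top=\Sigma(\mathbf x)$. For $t\in[0,1]$, put $Y_t=\Lambda+t(Y-\Lambda)$. For fixed admissible $a$ and fixed $\epsilon$, uniformly in $\mathbf x$, $Y$ and $t$,*

$$\|Y_tY_t^\top-\Sigma\|\le C\eta,\qquad|a(\mu+Y_t\epsilon)-a(\mu+Y\epsilon)|\le C\eta.$$

**Proof.** Write $Y=(YY^\top)^{1/2}O$, where $O$ has orthonormal rows. Operator monotonicity of the square root gives $\|\Sigma^{1/2}-(YY^\top)^{1/2}\|\le\sqrt\eta$. Comparing $\Lambda$ with $\Sigma^{1/2}O$ yields $\|Y-\Lambda\|_{\mathrm F}^2\le q\eta$. The first claim now follows from
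$$Y_tY_t^\top=(1-t)\Sigma+tYY^\top-t(1-t)(Y-\Lambda)(Y-\Lambda)^\top .$$

Put $B=\Lambda^\top Y$ and $M=\Lambda^\top\Lambda$. The matrix $\Lambda$ is optimal among its right multiples by orthogonal matrices, so $B$ is symmetric and positive semidefinite. Moreover,
$$B^2=\Lambda^\top YY^\top\Lambda\preceq M^2+\eta M\preceq(M+\tfrac\eta2I)^2 .$$
Hence $M-B+\frac\eta2I\succeq0$. On the other hand,
$$2\operatorname{tr}(M-B)=\|Y-\Lambda\|_{\mathrm F}^2+\operatorname{tr}(\Sigma-YY^\top)\le2q\eta .$$
The norm of a positive semidefinite matrix is at most its trace. So $\|\Lambda^\top(Y-\Lambda)\|=\|B-M\|\le C\eta$.

By Taylor's theorem and Lemma 2,
$$a(\mu+Y_t\epsilon)-a(\mu+\Lambda\epsilon)=t\,b^\top\Lambda^\top(Y-\Lambda)\epsilon+O(\eta)=O(\eta).$$
Subtracting the case $t=1$ gives the second claim. ∎

### D.3 Part 2

Let $s=q(D_r+d)$ and $n=2r+2$. Call a map $Y:\mathbb X^q\to\mathbb R^{q\times s}$ **accurate** at $\mathbf x^0$ if both of the following hold on a neighborhood of $\mathbf x^0$:

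- $\|YY^\top-\Sigma\|=O(\delta^n)$.
- For every admissible $a$ and every $\epsilon$, the function $a(\mu+Y\epsilon)$ is a polynomial plus $O(\delta^n)$.

A map that is accurate everywhere is a root of order $2r+1$.

Let $Z_j$ be the set of batches with at most $j$ distinct points, with $Z_0=\emptyset$. Put $\mathcal U_j=\mathbb X^q\setminus Z_{j-1}$ and $\mathcal T_j=Z_j\setminus Z_{j-1}$. The set $\mathcal T_j$ is a closed submanifold of the open set $\mathcal U_j$, of dimension $jd$.

We construct bounded maps $Y^{(j)}$ that are smooth on $\mathcal U_j$ and accurate at every point of $Z_j$. Then $Y^{(q)}$ is the required root. Start with $Y^{(0)}=0$. Given $Y=Y^{(j-1)}$, choose a smooth function $\rho$ on $\mathcal U_j$ with
$$0<\rho\le\min\{1,\operatorname{dist}(\cdot,Z_{j-1})^n\},$$
and extend it by zero to $Z_{j-1}$.

*Step 1: a smooth root on $\mathcal T_j$.* Locally on $\mathcal T_j$, write $\Sigma=HH^\top$ with $H$ a smooth $q\times j$ matrix of rank $j$. The rank-deficient $j\times s$ matrices have codimension $s-j+1>jd$. By parametric transversality, for almost every constant matrix $G$, the matrix $H^\top(Y+\rho G)$ has rank $j$ throughout $\mathcal T_j$.

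Replace $Y$ by $Y+\rho G$, which preserves accuracy on $Z_{j-1}$. On $\mathcal T_j$, the nearest root to $Y$ is now unique and smooth:
$$\Lambda=H(H^\top YY^\top H)^{-1/2}H^\top Y.$$

*Step 2: extension off $\mathcal T_j$.* On each component of $\mathcal T_j$, form two ordered lists of $jD_r$ vectors. The first consists of the values of $\varphi$ at the $j$ distinct points, followed by its partial derivatives of orders $1,\dots,r$ at those points. The second consists of the $j$ corresponding rows of $\Lambda$, followed by constant vectors in $\mathbb R^s$.

The first list is independent by Assumption A. For generic constant vectors the second is independent throughout the component, because dependence has codimension $s-jD_r+1>jd$.

Apply Gram–Schmidt to both lists. Let $Q(\mathbf x):\mathcal H\to\mathbb R^s$ map the first orthonormal list to the second and vanish on the orthogonal complement. Then $Q$ is smooth on $\mathcal T_j$. The first $j$ vectors of the two lists have the same Gram matrix, so $Q(\mathbf x)\varphi(x_i)=\Lambda_i(\mathbf x)$.

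Let $\pi$ be a smooth retraction onto $\mathcal T_j$ from a tubular neighborhood in $\mathcal U_j$. Let $\Psi(\mathbf x)$ have rows $Q(\pi\mathbf x)\varphi(x_i)$. This map is smooth and bounded, and it equals $\Lambda$ on $\mathcal T_j$.

The matrix $\Sigma-\Psi\Psi^\top$ is the Gram matrix of the components of the $\varphi(x_i)$ orthogonal to the first list at $\pi\mathbf x$. By Taylor's theorem, these components are $O(|\mathbf x-\pi\mathbf x|^{r+1})$. So $\Psi$ is accurate at every point of $\mathcal T_j$.

*Step 3: gluing.* Shrink the tubular neighborhood to the open set $\mathcal V\supset\mathcal T_j$ on which

$$|\mathbf x-\pi\mathbf x|+\|\Psi(\mathbf x)-\Lambda(\pi\mathbf x)\|+\|Y(\mathbf x)-Y(\pi\mathbf x)\|<\rho(\mathbf x).\tag{4}$$

Choose a smooth $\chi:\mathcal U_j\to[0,1]$ that is supported in $\mathcal V$ and equals $1$ near $\mathcal T_j$. Define $Y^{(j)}=\chi\Psi+(1-\chi)Y$ on $\mathcal U_j$, and $Y^{(j)}=Y$ on $Z_{j-1}$. This map is bounded, smooth on $\mathcal U_j$, and accurate on $\mathcal T_j$.

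It remains to check accuracy at $\mathbf x^0\in Z_{j-1}$. Outside $\mathcal V$ nothing has changed. For $\mathbf x\in\mathcal V$ we have $\rho(\mathbf x)\le\delta^n$, so (4) gives

$$Y^{(j)}(\mathbf x)=\chi(\mathbf x)\Lambda(\pi\mathbf x)+(1-\chi(\mathbf x))Y(\pi\mathbf x)+O(\delta^n).$$

Also $|\pi\mathbf x-\mathbf x^0|=O(\delta)$, so the covariance error of $Y$ at $\pi\mathbf x$ is $O(\delta^n)$.

Apply Lemma 7 at $\pi\mathbf x$, and use (4) to return to $\mathbf x$. The covariance error of $Y^{(j)}$ at $\mathbf x$ is $O(\delta^n)$, and its objective differs from that of $Y$ by $O(\delta^n)$. So $Y^{(j)}$ is accurate at $\mathbf x^0$, which completes the induction. ∎

## E Matérn Kernels

For a Matérn-$\nu$ prior with smooth mean and finitely many noisy observations, $\mu$ and $\varphi$ are $C^k$ for every integer $k<\nu$. Derivatives of these orders at distinct points are linearly independent, because the spectral density is positive.

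The proof of Theorem 2 uses only $\mu,\varphi\in C^{2r}$ and the independence of derivatives up to order $r$. It therefore applies when $\nu>2r$.

The proof of Theorem 1 uses two derivatives, independence of values and first derivatives, and Lemma 2. To obtain Lemma 2, recall that the reproducing kernel Hilbert space of the prior on $\mathbb X$ is the Sobolev space $H^{\nu+d/2}(\mathbb X)$. Noisy conditioning replaces its norm by an equivalent one. This space is a Banach algebra that contains $\mu$ and the constants. The function $p\circ g$ in the proof of Lemma 2 thus has uniformly bounded norm in it, and the reproducing property gives $|c^\top\nabla a(\xi)|\le C(c^\top\Sigma c)^{1/2}$ in place of Lemma 1. Hence Theorem 1 holds when $\nu>2$. ∎
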